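# Wasserstein robust mean-variance portfolios with options: an exact semidefinite program for convex or concave positions in each stock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fonseca and Junca reduced the 2-Wasserstein robust mean-variance problem to a finite convex program when the portfolio return is linear in the stock returns. We extend this to portfolios of stocks and single-stock European options, with Euclidean transport cost and unrestricted support. Suppose that the position in each stock is constrained to be convex or constrained to be concave, which includes all long-only portfolios. Then the problem is exactly a semidefinite program of polynomial size. Without this constraint, the worst-case variance of a given portfolio can still be computed to any accuracy in polynomial time. Computing it is NP-hard for every rational Wasserstein order above two, and also for order two if options on pairs of stocks are allowed. Finally, the known Lipschitz bound on the worst-case variance is exact for all samples and radii only when the return is affine.

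**Keywords:** Distributionally robust optimization, Wasserstein distance, mean-variance, options, semidefinite programming

## 1 Introduction

A stochastic program selects a decision $x$ according to some statistic of a random outcome $F(x,\xi)$. Often the law of $\xi\in\mathbb R^m$ is seen only through a sample $\widehat\xi_1,\dots,\widehat\xi_N$. Distributionally robust optimization then evaluates the statistic at the least favorable law near the empirical distribution $\widehat{\mathbb P}_N=\frac1N\sum_i\delta_{\widehat\xi_i}$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\varepsilon>0$.

**Definition 1** (Wasserstein distance). For $p\in[1,\infty]$, $W_p(\mathbb Q,\mathbb Q')$ is the least $L^p$ norm of $\|\xi-\xi'\|$ over all couplings with $\xi\sim\mathbb Q$ and $\xi'\sim\mathbb Q'$. We write $\mathcal B^p_\varepsilon$ for the set of laws on $\mathbb R^m$ within distance $\varepsilon$ of $\widehat{\mathbb P}_N$, and $\mathcal B_\varepsilon=\mathcal B^2_\varepsilon$.

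We use the following case of the duality theorem of Blanchet and Murthy [2].

**Theorem 1.1.** *If $\ell:\mathbb R^m\to\mathbb R$ is continuous and $|\ell|$ grows at most quadratically, then*

$$\sup_{\mathbb Q\in\mathcal B_\varepsilon}\mathbb E_{\mathbb Q}[\ell]=\min_{\lambda\ge0}\ \lambda\varepsilon^2+\frac1N\sum_{i=1}^N\sup_{\delta\in\mathbb R^m}\big(\ell(\widehat\xi_i+\delta)-\lambda\|\delta\|^2\big).$$

Our subject is the robust Markowitz problem

$$\inf\Big\{V(x):\ x\in\mathbb X,\ \inf_{\mathbb Q\in\mathcal B_\varepsilon}\mathbb E_{\mathbb Q}[F(x,\xi)]\ge\mu\Big\},\qquad V(x):=\sup_{\mathbb Q\in\mathcal B_\varepsilon}\operatorname{Var}_{\mathbb Q}[F(x,\xi)]. \tag{1}$$

For $F(x,\xi)=\langle x,\xi\rangle$, Fonseca and Junca [7, Theorem 2.1] and, independently, Blanchet, Chen and Zhou [1] proved that (1) becomes

$$\inf\Big\{\big(\widehat s(x)+\varepsilon\|x\|\big)^2:\ x\in\mathbb X,\ \frac1N\sum_i\langle x,\widehat\xi_i\rangle-\varepsilon\|x\|\ge\mu\Big\}, \tag{2}$$

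where $\widehat s(x)$ is the empirical standard deviation of the return. The model in [7] uses a ball on the real line that depends on $x$. That ball is the image of $\mathcal B_\varepsilon$ under $\langle x,\cdot\rangle$ [20, Proposition 1], so the two models agree. Later work on linear returns treats other risk criteria [13, 20] and ellipsoidal supports [18]. The related linear regression problem is tractable for all orders $p\ge2$ [19].

Less is known for nonlinear returns. Fonseca and Junca [8, 9] replace $\|x\|$ in (2) by the Lipschitz constant of $F(x,\cdot)$. This gives a conservative model, and [9] asks when it agrees with the original one. Lanzetti, Terpin and Dörfler [14] give a dual with two scalar variables for differentiable returns, in which a maximization over $\mathbb R^m$ remains. Piecewise polynomial losses admit a convergent semidefinite hierarchy [4]. The finite reformulation in [16] requires a finite maximum of concave functions, which a squared return generally is not. Options are treated in [22], but for value-at-risk under moment information. We know of no earlier exact reformulation of polynomial size for (1) with options.

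Theorem 2.1 gives one, provided that the position in each stock is convex or concave. The difficulty is that $K$ strikes on each of $m$ stocks split the return into $(K+1)^m$ affine pieces, and the variance couples the stocks. We show that the dual variables of all these pieces can be chosen as additive functions of the piece. A single matrix inequality then certifies all of them.

The proof draws on several known ideas. Interpolation along chains comes from Edmonds [5] and Lovász [15]. Certificates built from nonnegative functions of pairs of variables come from submodular binary quadratic programming [17]. Iancu, Sharma and Sviridenko [12] used supermodularity to prove the optimality of affine decision rules. Exactness is not automatic: such rules are generally conservative for sums of maxima [10], and the standard semidefinite relaxation of continuous submodular quadratic problems can fail in dimension four [3].

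Section 2 presents the model and its reformulation. Section 3 studies which hypotheses are needed, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Mean-variance portfolio model with options using Wasserstein distance

Let $\xi_j$ be the return of stock $j$, and let $x$ list the holdings of stocks, cash, and European calls and puts that expire at the horizon. Then

$$F(x,\xi)=\sum_{j=1}^m f_j(x,\xi_j). \tag{3}$$

Each $f_j$ is linear in $x$. In its second argument it is continuous and piecewise affine, with fixed breakpoints $\kappa_{j1}<\dots<\kappa_{jK}$. After adding dummy breakpoints, $K\ge1$ is the same for all $j$. The set $\mathbb X$ is a polyhedron.

**Assumption 1.** Each stock $j$ is declared *convex* or *concave*, and $f_j(x,\cdot)$ has the declared shape for every $x\in\mathbb X$.

For each stock, the investor may thus buy options on it or write options on it, and may hold any amount of the stock. A call spread, which is neither convex nor concave, is excluded.

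### 2.1 Two systems of constraints

Let $h$ be continuous and piecewise affine with breakpoints $d_1<\dots<d_K$. Write its pieces, from left to right, as $a_k+g_kz$ for $k=0,\dots,K$. The line $v+\alpha z$ lies above $h$ if and only if

$$g_K\le\alpha\le g_0,\qquad h(d_k)\le v+\alpha d_k\quad(k=1,\dots,K). \tag{4}$$

**The system for the mean.** The line $v+\alpha z$ lies below $w+\gamma z^2$ if and only if

$$\begin{pmatrix}w-v&\alpha/2\\ \alpha/2&\gamma\end{pmatrix}\succeq0. \tag{5}$$

If $h$ is declared convex, the system $\mathsf T(h,w,\gamma)$ imposes (5) for each pair $(v,\alpha)=(a_k,g_k)$. If $h$ is declared concave, it imposes (4) and (5) on one unknown pair $(v,\alpha)$.

**The system for the variance.** Let $\Sigma=\{0,\dots,K\}^m$ and $q=m(K+1)$. Index $\mathbb R^q$ by pairs $(j,k)$. For $\sigma\in\Sigma$, a vector $w\in\mathbb R^q$ and a symmetric $q\times q$ matrix $M$, put

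$$w[\sigma]=\sum_jw_{(j,\sigma_j)},\qquad M[\sigma]=\sum_{j,l}M_{(j,\sigma_j),(l,\sigma_l)}.$$

Functions of the form $\sigma\mapsto w[\sigma]$ are called *additive*. They include the constants.

Let $\varphi(\delta)=\sum_j\varphi_j(\delta_j)$, where $\varphi_j$ is continuous and piecewise affine, with breakpoints $d_{jk}$ and pieces $a_{jk}+g_{jk}z$. Suppose that $\varphi_j$ is convex for $j\in I$ and concave for $j\notin I$. The system $\mathsf S(\varphi,t,\lambda)$ has unknown vectors $u,v_j,\alpha_j\in\mathbb R^q$ ($j=1,\dots,m$) and unknown symmetric $q\times q$ matrices $M,H$. Its constraints are as follows.

- **(S1)** For $j\in I$ and all $\sigma$: $v_j[\sigma]=a_{j\sigma_j}$ and $\alpha_j[\sigma]=g_{j\sigma_j}$.
- **(S2)** For $j\notin I$ and all $\sigma$: the pair $(v_j[\sigma],\alpha_j[\sigma])$ satisfies (4) for $h=\varphi_j$.
- **(S3)** For all $\sigma$: $\sum_jv_j[\sigma]\le u[\sigma]$.
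- **(S4)** $\begin{pmatrix}M&Z^T\\ Z&D\end{pmatrix}\succeq0$, where $Z$ has rows $u,\alpha_1,\dots,\alpha_m$ and $D=\operatorname{diag}(t,\lambda,\dots,\lambda)$.
- **(S5)** $H\ge0$ entrywise, and $(M+H)[\sigma]=1$ for each $\sigma$ with at most two nonzero entries.

Conditions (S1)–(S3) consist of $O(mK)$ requirements of the form "$w[\sigma]\ge0$ for all $\sigma$". Each is equivalent to $\sum_j\min_kw_{(j,k)}\ge0$, which we write with $m$ extra variables and $q+1$ linear inequalities. Hence $\mathsf S$ has size $O(m^2K^2)$.

### 2.2 The reformulation

For a scalar $c$, define

$$\varphi_i^\pm(\delta)=\pm\sum_j\Big(f_j(x,\widehat\xi_{ij}+\delta_j)-\frac cm\Big),\qquad \chi_{ij}(z)=-f_j(x,\widehat\xi_{ij}+z).$$

The summands of $\varphi_i^+$ have the declared shapes. The summands of $\varphi_i^-$ and the functions $\chi_{ij}$ have the opposite shapes. All breakpoints $\kappa_{jk}-\widehat\xi_{ij}$ are constants, and all coefficients are linear in $(x,c)$. The following problem is therefore a semidefinite program:

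$$\begin{cases}\inf & \lambda\varepsilon^2+\dfrac1N\displaystyle\sum_{i}t_i\\ \text{subject to}& \mathsf S(\varphi_i^+,t_i,\lambda),\ \ \mathsf S(\varphi_i^-,t_i,\lambda)\quad\forall i,\\ &\mathsf T(\chi_{ij},w_{ij},\gamma)\quad\forall i,j,\\ &\gamma\varepsilon^2+\dfrac1N\displaystyle\sum_{i,j}w_{ij}\le-\mu,\qquad x\in\mathbb X.\end{cases} \tag{6}$$

Its variables are $x,c,\lambda,\gamma,t_i,w_{ij}$, together with separate unknowns for each system.

**Theorem 2.1.** *Let $F$ have the form (3) and satisfy Assumption 1. A portfolio $x$ is feasible for (1) if and only if it extends to a feasible point of (6). In that case, the infimum of the objective of (6) over these extensions is $V(x)$. In particular, the two problems have the same optimal value.*

*Apart from $x\in\mathbb X$, program (6) has $2N$ matrix inequalities of order $m(K+2)+1$, $O(NmK)$ matrix inequalities of order two, and $O(Nm^2K^2)$ scalar variables and linear constraints.*

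Calls and puts have convex payoffs, so the theorem covers the feasible set of [7] with options added to the assets.

**Corollary 2.1.1.** *If $\mathbb X$ is the simplex of long-only portfolios of stocks and single-stock calls and puts, then (1) is equivalent to (6), with every stock declared convex.*

**Remark.** For $F=\langle x,\xi\rangle$, eliminating $t_i$ and $c$ from (6) leaves

$$\inf_{\lambda>\|x\|^2}\Big(\lambda\varepsilon^2+\frac{\lambda\,\widehat s(x)^2}{\lambda-\|x\|^2}\Big)=\big(\widehat s(x)+\varepsilon\|x\|\big)^2.$$

Likewise, minimizing $\gamma\varepsilon^2+\|x\|^2/(4\gamma)$ gives the term $\varepsilon\|x\|$ in the mean constraint. Thus Theorem 2.1 contains (2).

## 3 Limits of the reformulation

We first show that the Lipschitz model of [8, 9] cannot replace Theorem 2.1. For order two and Euclidean cost, the next result answers the question in [9], understood as equality of the worst-case variances for all samples and radii.

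**Proposition 3.1.** *Let $F:\mathbb R^m\to\mathbb R$ have least Lipschitz constant $L<\infty$, and let $\widehat s$ be its empirical standard deviation. The bound*

$$\sup_{\mathbb Q\in\mathcal B_\varepsilon}\operatorname{Var}_{\mathbb Q}[F]\le(\widehat s+\varepsilon L)^2$$

*is an equality for every two-point sample and every $\varepsilon>0$ if and only if $F$ is affine.*

The two models can also differ in feasibility. For the call payoff $F=\xi_+$, the worst-case mean is nonnegative at every radius. Its Lipschitz estimate is negative once $\varepsilon$ exceeds the sample mean of $F$.

Next, let $V_p(x)$ be the worst-case variance over $\mathcal B^p_\varepsilon$. The *evaluation problem* takes rational data, a rational portfolio $x$ and a rational $\eta>0$, all written in binary. It asks for a number within $\eta$ of $V_p(x)$.

**Theorem 3.2.**

1. *For $p=2$ and $F$ of the form (3), the evaluation problem is solvable in polynomial time, even without Assumption 1.*
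2. *For $1\le p<2$, under Assumption 1, $V_p(x)=\infty$ unless $F(x,\cdot)$ is constant.*
3. *For each fixed rational $p>2$, and for $p=\infty$, the evaluation problem is NP-hard. This holds for $N=2$ and portfolios that are long one call on each stock.*
4. *For $p=2$, the evaluation problem is NP-hard if exchange options $(\xi_j-\xi_l)_+$ are allowed. This holds for $N=1$ and long-only portfolios.*

Thus, unless P = NP, two is the only order among the rationals and $\infty$ at which the worst-case variance of long-only portfolios of single-stock options is always finite and computable in polynomial time.

## 4 Conclusions and future work

With order two and Euclidean cost, the robust mean-variance model has an exact convex reformulation of polynomial size when each stock carries a convex or a concave option position. Higher orders and options on two stocks lead to NP-hard problems. For mixed positions such as call spreads, we have shown that evaluation takes polynomial time. Whether they also admit an exact semidefinite program of polynomial size remains open. We have not tested (6) numerically.

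## A Proof of Theorem 2.1

We first reduce the variance to pointwise inequalities, and then show that $\mathsf S$ represents them exactly. We use the sandwich theorem twice: if a finite concave function lies below a finite convex function on a Euclidean space, then some affine function lies between them.

### A.1 Duality for the worst-case variance

**Lemma A.1.** *For $F$ of the form (3), $V(x)$ is the infimum of $\lambda\varepsilon^2+\frac1N\sum_it_i$ over $c\in\mathbb R$, $\lambda\ge0$ and $t_1,\dots,t_N$ such that*

$$\big(F(x,\widehat\xi_i+\delta)-c\big)^2\le t_i+\lambda\|\delta\|^2\qquad\text{for all }i\text{ and }\delta. \tag{7}$$

*One may restrict $c$ to any compact interval containing the means $\mathbb E_{\mathbb Q}[F]$, $\mathbb Q\in\mathcal B_\varepsilon$.*

*Proof.* Since $F(x,\cdot)$ is Lipschitz, such an interval $C$ exists, and $\operatorname{Var}_{\mathbb Q}[F]=\min_{c\in C}\mathbb E_{\mathbb Q}[(F-c)^2]$. This expectation is convex and continuous in $c$, and affine in $\mathbb Q$ on the convex set $\mathcal B_\varepsilon$. Fan's minimax theorem [6], which needs compactness only of $C$, gives

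$$V(x)=\min_{c\in C}\sup_{\mathbb Q\in\mathcal B_\varepsilon}\mathbb E_{\mathbb Q}[(F-c)^2].$$

The supremum is at least $V(x)$ for every real $c$, so $C$ may be replaced by $\mathbb R$. Now apply Theorem 1.1. □

### A.2 Interpolation along chains

A *chain* $\pi$ is a sequence $\sigma^0=(0,\dots,0),\sigma^1,\dots,\sigma^n=(K,\dots,K)$ in which each step raises one entry by one. If step $r$ raises entry $j$ to the value $k$, let $y_r(\sigma)$ be the indicator of $\sigma_j\ge k$. For $h:\Sigma\to\mathbb R$, put

$$\Delta_r=h(\sigma^r)-h(\sigma^{r-1}),\qquad h^\pi(\sigma)=h(\sigma^0)+\sum_{r=1}^n\Delta_r\,y_r(\sigma).$$

The map $h\mapsto h^\pi$ is linear. The function $h^\pi$ is additive and agrees with $h$ on the chain. It equals $h$ everywhere if $h$ is additive.

**Lemma A.2.**

(a) *Let $h$ be monotone along $\pi$. Then $h^\pi$ takes values between $h(\sigma^0)$ and $h(\sigma^n)$. If $\psi$ is convex on an interval containing the range of $h$, then $\psi\circ h^\pi\le(\psi\circ h)^\pi$.*

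(b) *If $h$ is monotone along $\pi$, then $(h^2)^\pi-(h^\pi)^2$ is a sum of nonnegative functions, each depending on at most two entries of $\sigma$.*

(c) *If $h\le1$ on $\Sigma$, then there are probability weights $\omega_\pi$ on the chains such that $\sum_\pi\omega_\pi h^\pi\le1$ on $\Sigma$.*

*Proof.* (a) By symmetry, assume that all $\Delta_r\ge0$. The partial sums $P_r=h(\sigma^0)+\sum_{l\le r}\Delta_ly_l$ satisfy $h(\sigma^0)\le P_r\le h(\sigma^r)$, which proves the first claim. Increments of a convex function are nondecreasing, so

$$\psi(P_r)-\psi(P_{r-1})=y_r\big(\psi(P_{r-1}+\Delta_r)-\psi(P_{r-1})\big)\le y_r\big(\psi(h(\sigma^r))-\psi(h(\sigma^{r-1}))\big).$$

Sum over $r$.

(b) Expanding and using $y_r^2=y_r$ gives

$$(h^2)^\pi-(h^\pi)^2=2\sum_{l<r}\Delta_l\Delta_r(1-y_l)\,y_r.$$

Monotonicity gives $\Delta_l\Delta_r\ge0$.

(c) Let $P$ be a probability distribution on $\Sigma$. Apply the quantile functions of its $m$ marginals to one common uniform variable. The resulting law $P'$ has the same marginals. Its support is totally ordered, so it lies in some chain $\pi$. Since $h^\pi$ is additive and agrees with $h$ on $\pi$,

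$$\mathbb E_P[h^\pi]=\mathbb E_{P'}[h^\pi]=\mathbb E_{P'}[h]\le1.$$

Thus $\max_P\min_\pi\mathbb E_P[h^\pi]\le1$. The minimax theorem for finite matrix games supplies the weights. □

### A.3 Exactness of the system $\mathsf S$

**Proposition A.3.** *Let $\varphi$ be as in Section 2.1. If $\mathsf S(\varphi,t,\lambda)$ is solvable, then $t,\lambda\ge0$ and*

$$\varphi(\delta)\le\sqrt{t+\lambda\|\delta\|^2}\qquad\text{for all }\delta\in\mathbb R^m. \tag{8}$$

*Conversely, if $t,\lambda>0$ and (8) holds, then $\mathsf S(\varphi,t,\lambda)$ is solvable.*

*Proof.* Suppose that the system is solvable. Condition (S4) gives $t,\lambda\ge0$. The function $(M+H)[\sigma]$ is a sum of functions of at most two entries. By inclusion–exclusion, it is determined by its values at the points listed in (S5). It therefore equals $1$ everywhere, and $M[\sigma]\le1$ for all $\sigma$.

Given $\delta$, choose $\sigma$ so that piece $\sigma_j$ is active at $\delta_j$ for each $j\in I$. By (S1)–(S3), and by the Cauchy–Schwarz inequality for the matrix in (S4),

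$$\varphi(\delta)\le u[\sigma]+\sum_j\alpha_j[\sigma]\delta_j\le\sqrt{M[\sigma]}\,\sqrt{t+\lambda\|\delta\|^2}.$$

This proves (8). We prove the converse in four steps.

**Step 1: a certificate for each $\sigma$.** For $j\notin I$, define

$$\Lambda_j=[g_{jK},g_{j0}],\qquad \psi_j(\alpha)=\max_k\big(\varphi_j(d_{jk})-\alpha d_{jk}\big).$$

The function $\psi_j$ is convex. Condition (4) for $\varphi_j$ says that $\alpha\in\Lambda_j$ and $v\ge\psi_j(\alpha)$. For $A\in\mathbb R$, let

$$G(A)=\min\Big\{\frac{u^2}t+\sum_{j\notin I}\frac{\alpha_j^2}\lambda:\ u\in\mathbb R,\ \alpha_j\in\Lambda_j,\ A+\sum_{j\notin I}\psi_j(\alpha_j)\le u\Big\}. \tag{9}$$

The function $G$ is finite and convex. Put $A_\sigma=\sum_{j\in I}a_{j\sigma_j}$. We claim that

$$h(\sigma):=G(A_\sigma)+\sum_{j\in I}\frac{g_{j\sigma_j}^2}\lambda\le1\qquad\text{for all }\sigma. \tag{10}$$

Indeed, the function

$$\delta\mapsto\sum_{j\in I}(a_{j\sigma_j}+g_{j\sigma_j}\delta_j)+\sum_{j\notin I}\varphi_j(\delta_j)$$

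is concave and lies below $\varphi$. The right side of (8) is convex, so some affine function $u+\langle\alpha,\delta\rangle$ lies between the two.

The lower inequality forces $\alpha_j=g_{j\sigma_j}$ for $j\in I$. It also makes $(u,(\alpha_j)_{j\notin I})$ feasible for (9) at $A=A_\sigma$, and this remains true when $u$ is replaced by $u_+=\max\{u,0\}$.

The upper inequality gives, by scaling and continuity,

$$\rho u+\langle\alpha,\delta\rangle\le\sqrt{t\rho^2+\lambda\|\delta\|^2}\qquad\text{for all }\rho\ge0\text{ and }\delta.$$

Taking $\rho=u_+/t$ and $\delta=\alpha/\lambda$ yields $u_+^2/t+\|\alpha\|^2/\lambda\le1$. This proves (10).

**Step 2: monotonicity of the certificates.** By strict convexity, (9) has a unique minimizer $(u(A),(\alpha_j(A))_{j\notin I})$. We show that each of its coordinates is monotone in $A$, and that the slack

$$s(A)=u(A)-A-\sum_{j\notin I}\psi_j(\alpha_j(A))\ge0$$

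is nonincreasing.

Since $u$ is free, Slater's condition holds for the last constraint of (9). Choose a multiplier $\theta(A)\ge0$ for it. This is a subgradient of $G$ at $A$, so it is nondecreasing in $A$. Minimizing the Lagrangian gives $u(A)=t\theta(A)/2$, and $\alpha_j(A)$ is the unique minimizer of $\alpha^2/\lambda+\theta(A)\psi_j(\alpha)$ on $\Lambda_j$.

Let $\alpha,\alpha'$ be these minimizers for multipliers $\theta<\theta'$. Adding their optimality inequalities gives $\psi_j(\alpha')\le\psi_j(\alpha)$. The optimality of $\alpha$ then gives $|\alpha|\le|\alpha'|$. If $\alpha\alpha'<0$, then $0\in\Lambda_j$ and $\psi_j(0)\le\psi_j(\alpha)$ by convexity, which contradicts the optimality of $\alpha$. Hence $\alpha_j(A)$ never changes sign and its absolute value is nondecreasing. It is therefore monotone.

Where $\theta(A)>0$, the slack is zero. The set where $\theta(A)=0$ is an initial interval, possibly empty, on which the minimizer is constant. Hence $s$ is nonincreasing.

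**Step 3: additive certificates for one chain.** For each $j\in I$, renumber the pieces so that $a_{j0}\le\dots\le a_{jK}$. This is harmless, because we will prove the identity in (S5) for every $\sigma$. Now $A_\sigma$ is nondecreasing along every chain. Define functions on $\Sigma$ by

$$\bar u(\sigma)=u(A_\sigma),\qquad(\bar v_j(\sigma),\bar\alpha_j(\sigma))=\begin{cases}(a_{j\sigma_j},\,g_{j\sigma_j}),&j\in I,\\ \big(\psi_j(\alpha_j(A_\sigma)),\,\alpha_j(A_\sigma)\big),&j\notin I.\end{cases}$$

Then $h=\bar u^2/t+\sum_j\bar\alpha_j^2/\lambda$. By Step 2, $\bar u$ and the $\bar\alpha_j$ with $j\notin I$ are monotone along every chain.

Fix a chain $\pi$. Take as $u,v_j,\alpha_j\in\mathbb R^q$ any vectors representing the additive functions $\bar u^\pi,\bar v_j^\pi,\bar\alpha_j^\pi$. Let $Z_\pi$ be the corresponding matrix, and set $M_\pi=Z_\pi^TD^{-1}Z_\pi$. These choices satisfy (S1)–(S4):

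- (S1) holds because interpolation reproduces additive functions.
- (S2) holds because Lemma A.2(a) gives $\bar\alpha_j^\pi\in\Lambda_j$ and $\psi_j(\bar\alpha_j^\pi)\le\bar v_j^\pi$.
- (S3) holds because $\bar u-\sum_j\bar v_j=s(A_\sigma)$ is nonnegative and monotone along $\pi$, so its interpolant is nonnegative.
- (S4) holds by the Schur complement.

Moreover,

$$h^\pi(\sigma)-M_\pi[\sigma]=\frac{(\bar u^2)^\pi-(\bar u^\pi)^2}t+\sum_j\frac{(\bar\alpha_j^2)^\pi-(\bar\alpha_j^\pi)^2}\lambda .$$

The terms with $j\in I$ vanish, since both $\bar\alpha_j$ and $\bar\alpha_j^2$ are then additive. By Lemma A.2(b), the remaining terms are sums of nonnegative functions of at most two entries. Each such function is represented by an entrywise nonnegative symmetric matrix. Hence $h^\pi(\sigma)=(M_\pi+H_\pi)[\sigma]$ for some $H_\pi\ge0$.

**Step 4: averaging.** By (10) and Lemma A.2(c), there are weights with $\sum_\pi\omega_\pi h^\pi\le1$. Average all the vectors and matrices of Step 3 with these weights. Conditions (S1)–(S4) are convex, so they are preserved. For the averaged matrices,

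$$1-(M+H)[\sigma]=1-\sum_\pi\omega_\pi h^\pi(\sigma)$$

is a nonnegative additive function. It equals $w[\sigma]$ for some $w\ge0$: subtract from each block of a representing vector its minimum, and add the sum of these minima, which is nonnegative, to the first block. Adding $\operatorname{diag}(w)$ to $H$ gives (S5). □

### A.4 The proof

*Proof of Theorem 2.1.* Fix $x\in\mathbb X$. Inequality (7) holds if and only if $t_i\ge0$ and both $\varphi_i^+$ and $\varphi_i^-$ satisfy (8) with $t=t_i$. By Proposition A.3, every solution of the $2N$ systems $\mathsf S$ satisfies (7).

Conversely, suppose that (7) holds with $\lambda\ge0$. Increase $\lambda$ and all $t_i$ by an arbitrarily small positive amount. Proposition A.3 then makes all $2N$ systems solvable. By Lemma A.1, the infimum of the objective over these systems is $V(x)$, which is finite.

For the mean, apply Theorem 1.1 to $\ell=-F(x,\cdot)$. The inner supremum separates over the stocks. So the worst-case mean is at least $\mu$ if and only if there are $\gamma\ge0$ and $w_{ij}$ with

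$$\gamma\varepsilon^2+\frac1N\sum_{i,j}w_{ij}\le-\mu,\qquad\chi_{ij}(z)\le w_{ij}+\gamma z^2\quad\text{for all }i,j,z.$$

The last condition is equivalent to the solvability of $\mathsf T(\chi_{ij},w_{ij},\gamma)$. If $\chi_{ij}$ is convex, this is because it is the maximum of its pieces. If it is concave, this follows from the sandwich theorem.

The mean and variance constraints share only the variable $x$, so the equivalence follows. The size bounds follow from Section 2.1. □

## B Proofs of the results in Section 3

The laws in $\mathcal B^p_\varepsilon$ are those of $\widehat\xi+\delta$, where $\widehat\xi\sim\widehat{\mathbb P}_N$ and $\|\delta\|$ has $L^p$ norm at most $\varepsilon$. We omit $x$ from the notation and put $Y=F(\widehat\xi+\delta)-F(\widehat\xi)$.

Suppose that the sample is $\{a,b\}$ with $F(a)-F(b)=2\widehat s>0$. Let $\tau=1$ on $\{\widehat\xi=a\}$ and $\tau=-1$ on $\{\widehat\xi=b\}$. Then

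$$\operatorname{Var}[F(\widehat\xi+\delta)]=\widehat s^{\,2}+2\widehat s\,\mathbb E[\tau Y]+\operatorname{Var}[Y]. \tag{11}$$

### B.1 Proof of Proposition 3.1

Since $|Y|\le L\|\delta\|$, the bound is the triangle inequality for standard deviations. For affine $F$ it is an equality, as in (2).

Conversely, assume equality for all two-point samples and all radii. We may assume $L>0$. Choose $a,b$ with $F(a)>F(b)$. In (11) we have

$$\mathbb E[\tau Y]\le L\,\mathbb E\|\delta\|\le L\varepsilon,\qquad\operatorname{Var}[Y]\le L^2\varepsilon^2.$$

Along a maximizing sequence, therefore, $\mathbb E[\tau Y]\to L\varepsilon$ and $\mathbb E\|\delta\|\to\varepsilon$. It follows that the nonnegative variable

$$(\|\delta\|-\varepsilon)^2+(L\|\delta\|-\tau Y)$$

has expectation tending to zero. Conditioning on each atom and using compactness, we obtain unit vectors $u_\varepsilon,w_\varepsilon$ with

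$$F(a+\varepsilon u_\varepsilon)=F(a)+L\varepsilon,\qquad F(b+\varepsilon w_\varepsilon)=F(b)-L\varepsilon.$$

Thus $F$ is unbounded above and below, and any given point can play the role of either $a$ or $b$.

Use the origin in both roles. Let $\varepsilon\to\infty$ along a sequence with $u_\varepsilon\to u$ and $w_\varepsilon\to w$. For every $y$,

$$F(y)\ge F(0)+L\varepsilon-L\|\varepsilon u_\varepsilon-y\|\longrightarrow F(0)+L\langle u,y\rangle.$$

Similarly, $F(y)\le F(0)-L\langle w,y\rangle$. These two inequalities force $w=-u$, so $F$ is affine. □

### B.2 Proof of Theorem 3.2

**Part 1.** Put

$$S_i(c,\lambda)=\sup_\delta\big((F(\widehat\xi_i+\delta)-c)^2-\lambda\|\delta\|^2\big),\qquad\Phi(c,\lambda)=\lambda\varepsilon^2+\frac1N\sum_iS_i(c,\lambda).$$

The function $\Phi$ is convex, and $V=\inf\Phi$ by Lemma A.1. Let $g_{jk}$ be the slopes of $f_j$, and set

$$\lambda_0=\max_{\pm}\sum_j\max\{\pm g_{jK},\,\mp g_{j0},\,0\}^2 .$$

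Then $|F(\widehat\xi_i+\delta)|\le C+\sqrt{\lambda_0}\,\|\delta\|$ for a computable $C$ of polynomial bit length. The growth rate $\sqrt{\lambda_0}$ is attained along a ray. Hence $S_i=\infty$ for $\lambda<\lambda_0$, while

$$0\le S_i\le(C+|c|)^2\,\frac{\lambda}{\lambda-\lambda_0}\qquad\text{for }\lambda>\lambda_0.$$

Raising $\lambda$ by $\nu=\eta/(2\varepsilon^2)$ raises $\Phi$ by at most $\eta/2$. Also $\Phi\ge\lambda\varepsilon^2$, and $c$ may be bounded by Lemma A.1. So it suffices to minimize $\Phi$ on a rectangle contained in $\{\lambda\ge\lambda_0+\nu\}$. Its corners, and an upper bound for $\Phi$ on it, have polynomial bit length.

To evaluate $S_i$, use $y^2=\max_s(2sy-s^2)$. This gives

$$S_i=\sup_{s\in\mathbb R}\Big(\sum_j\Theta_j(s)-s^2-2cs\Big),\qquad\Theta_j(s)=\max_z\big(2sf_j(\widehat\xi_{ij}+z)-\lambda z^2\big).$$

On the $k$-th affine piece, the best $z$ is the projection of $sg_{jk}/\lambda$ onto that interval. Thus $\Theta_j$ is the maximum of $K+1$ functions, each made of at most three quadratic pieces.

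Over all $j$, these functions have $O(mK^2)$ junctions and isolated crossing points, each a root of a rational polynomial of degree at most two. Between consecutive such points, the objective in $s$ is a single rational quadratic. Hence $S_i$ can be evaluated to any precision in polynomial time.

The truncated epigraph of $\Phi$ over the rectangle is therefore a convex body with known inner and outer balls and a polynomial-time weak membership test. Linear functions can be minimized over such a body to any accuracy in polynomial time [11, Section 4.3].

**Part 2.** Some $f_j$ is nonconstant and convex or concave, so it has nonzero slope on an unbounded piece. Move mass $\theta\le1/N$ from $\widehat\xi_1$ a distance $\varepsilon\theta^{-1/p}$ in that direction. The new law lies in $\mathcal B^p_\varepsilon$. Its variance has order $\theta^{1-2/p}$, which tends to infinity as $\theta\to0$.

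**Part 3.** We reduce from Subset Sum. The input consists of positive integers $b_1,\dots,b_m$ and $T\le\beta:=\sum_jb_j$. The question is whether $b(S):=\sum_{j\in S}b_j$ equals $T$ for some $S$. We allow irrational data at first, and round them at the end. Put $\rho=\sqrt T$ and

$$F_0(\delta)=\sum_{j=1}^m\big(\sqrt{b_j}\,\delta_j-b_j/2\big)_+ .$$

Then

$$\Omega(r):=\max_{\|\delta\|\le r}F_0(\delta)=\max_S\Big(r\sqrt{b(S)}-\frac{b(S)}2\Big)=\frac{r^2}2-\frac12\min_S\big(r-\sqrt{b(S)}\big)^2 .$$

For a yes-instance, $\Omega(\rho)=T/2$. For a no-instance, $(\rho-\sqrt{b(S)})^2\ge1/(4\beta)$ for every $S$.

For $2<p<\infty$, there is a rational constant $c_p\in(0,\frac12]$ such that

$$\frac{r^2}2\le\frac{\rho^2}2+\frac{\rho^{2-p}}p(r^p-\rho^p)-c_p(r-\rho)^2\qquad(r\ge0). \tag{12}$$

By scaling, it suffices to check this for $\rho=1$. The quotient $\big(\frac12+\frac{r^p-1}p-\frac{r^2}2\big)/(r-1)^2$ is positive for $r\ne1$. It tends to $(p-2)/2$ at $1$ and to infinity at infinity, so its infimum is positive.

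Set $c_\infty=\frac12$ and $\Delta=c_p/(8\beta)$. For a no-instance,

$$c_p(r-\rho)^2+\tfrac12\big(r-\sqrt{b(S)}\big)^2\ge\tfrac{c_p}2\big(\rho-\sqrt{b(S)}\big)^2\ge\Delta .$$

Together with (12), this shows that

$$\mathbb E[\Omega(r)]\le T/2-\Delta\quad\text{for every random }r\ge0\text{ with }\|r\|_{L^p}\le\rho. \tag{13}$$

For $p=\infty$, (13) follows directly from the monotonicity of $\Omega$.

Add one more stock, indexed by $0$, and define

$$w_0=\frac\Delta{4T},\qquad R=\frac{4(\beta+1)T}\Delta,\qquad F(\xi)=w_0(\xi_0)_++F_0(\xi_1,\dots,\xi_m).$$

Take the sample $a=(2R/w_0,0,\dots,0)$, $b=0$, and the radius $\varepsilon=2^{-1/p}\rho$. Then $\widehat s=R$, and the Lipschitz constant of $F$ satisfies $L^2\le\beta+1$.

For a yes-instance, move the atom $a$ by a maximizer in the definition of $\Omega(\rho)$ and leave $b$ fixed. By (11), $V_p\ge R^2+RT/2$.

For a no-instance, consider any admissible $\delta$. On the atom $b$ we have $Y\ge0$, because $b$ minimizes $F$. On the atom $a$ we have $Y\le\Omega(\|\delta\|)+w_0\|\delta\|$, and the conditional $L^p$ norm of $\|\delta\|$ is at most $\rho\le T$. Finally, $\operatorname{Var}[Y]\le(\beta+1)T$. By (11) and (13),

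$$V_p\le R^2+R\Big(\frac T2-\Delta+\frac\Delta4\Big)+(\beta+1)T\le R^2+\frac{RT}2-4 .$$

It remains to round. Changing each coefficient $\sqrt{b_j}$ by at most $\nu$ changes $\sqrt{V_p}$ by at most $\nu\sqrt m\,\varepsilon$, since both atoms vanish in coordinates $1,\dots,m$. Changing $\varepsilon$ by $\nu$ changes $\sqrt{V_p}$ by at most $\nu$ times the Lipschitz constant, as one sees by scaling $\delta$. Since $\sqrt{V_p}\le R+L\varepsilon$, rational approximations of polynomial bit length change $V_p$ by less than one. The two cases remain separated. Normalizing the weights to sum to one multiplies $V_p$ by a known rational factor.

**Part 4.** Finding the least number $u^*$ of uncut edges in a bipartition of a cubic graph is NP-hard [21]. Given such a graph on $m$ vertices, with edge set $E$, put

$$F(\xi)=\sum_{\{j,l\}\in E}|\xi_j-\xi_l| .$$

This is a long position in two exchange options for each edge. Take $N=1$, $\widehat\xi_1=0$ and $\varepsilon=1$.

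The function $F$ is the maximum, over orientations of the graph, of the linear forms $\sum_j(\mathrm{out}_j-\mathrm{in}_j)\xi_j$, where $\mathrm{out}_j$ and $\mathrm{in}_j$ are the degrees of $j$. Its Lipschitz constant therefore satisfies

$$L^2=\max\sum_j(\mathrm{out}_j-\mathrm{in}_j)^2=m+8n^*,$$

where $n^*$ is the largest total number of sources and sinks in an orientation.

We have $V\le L^2$. Choose a unit vector $w$ with $F(w)=L$, and move mass $\theta$ to $w/\sqrt\theta$. This gives variance $(1-\theta)L^2$, so $V=L^2$.

Finally, we show that $n^*=m-u^*$. Given a bipartition, orient the cut edges from left to right and the others arbitrarily. Each uncut edge prevents only one of its endpoints from being a source on the left or a sink on the right. Hence $n^*\ge m-u^*$.

Conversely, given an orientation, place its sources on the left and its sinks on the right. No edge among these vertices is uncut. Insert each remaining vertex on a side containing at most one of its already placed neighbors. Each insertion creates at most one uncut edge, so $u^*\le m-n^*$.

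Thus $V=9m-8u^*$, and evaluating $V$ determines $u^*$. □
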